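# CHOOSING CUTS AND POINTS IN PRIMAL AND DUAL SDDP IS NP-HARD, EVEN WHEN TWO PER STAGE SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual dynamic programming (SDDP) bounds the value of a multistage stochastic linear program from below by means of cuts. Dual SDDP and other inner approximation schemes bound it from above by interpolating between points. Variants of these methods differ mainly in where they place the cuts and points. We show that, when the state dimension $d$ is part of the input and unless P = NP, no efficient rule comes close to the best placement. For every fixed $\gamma\in(0,1)$, we construct problems with nonnegative costs, optimal value $1$, and independent noises with at most two outcomes, for which it is NP-hard to distinguish two cases. In the first, two cuts and two points per stage close the gap exactly. In the second, $2^{d^{1-\gamma}}$ cuts and points per stage leave each bound wrong by a factor $d^{\Omega(\gamma)}$. The best bounds with one cut or one point per stage are given by linear programs, and $2^{3d}$ always suffice on these problems, so both cases are nearly extreme. For approximations initialized with the trivial bounds, the hardness extends to the cost of the induced strategies. The results concern bounds proved by cuts or by convex interpolation, not other representations of the value functions.

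**Key words.** stochastic programming, dynamic programming, SDDP, inner approximation, hardness of approximation

**AMS subject classifications.** 90C15, 90C39, 90C60, 68Q17

## 1. Introduction

In this paper, we ask whether a short proof of optimality for a multistage stochastic linear program can be found efficiently when one exists. The proofs in question are those produced by primal and dual SDDP.

### 1.1. Multistage stochastic linear problems

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be independent noises with finite supports. The state lies in a bounded box $X\subset\mathbb R^d$ and starts from $x_0$. At stage $t$, the controller observes $\boldsymbol\xi_{t+1}$, picks a control in a bounded box $U_t$, and pays an affine cost $c_t$. The Bellman operator of this stage is

$$
\mathcal T_t(R)(x)=\mathbb E\Big[\min_{u\in U_t,\;x'\in X}\big\{c_t(x,u)+R(x')\ \big|\ x'=A_tx+B_tu+C_t\boldsymbol\xi_{t+1},\ \ D_tx+E_tu+F_t\boldsymbol\xi_{t+1}\le h_t\big\}\Big].
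$$

We require the constraints to be feasible for every $x\in X$ and every outcome of the noise. The optimal value is $V_0(x_0)$, where

$$
V_T=0,\qquad V_t=\mathcal T_t(V_{t+1})\quad\forall t\in[\![0,T-1]\!]. \tag{1.1}
$$

This is a special case of the model in [17]. The operators $\mathcal T_t$ are monotone and commute with the addition of constants, and the functions $V_t$ are convex and polyhedral.

An *instance* consists of these data, which are rational, together with Lipschitz constants of the $V_t$ on $X$ for the norm $\|\cdot\|_1$.

### 1.2. Exact bounds and the choice of trial points

The SDDP algorithm of Pereira and Pinto [19] approximates each $V_t$ from below by cuts. Philpott, de Matos, and Finardi [20] and Baucke, Downward, and Zakeri [6] obtained deterministic upper bounds by convex interpolation. Leclère, Carpentier, Chancelier, Lenoir, and Pacaud [17] then showed that the Fenchel conjugates $V_t^\star$ obey a Bellman recursion of their own. Running SDDP on that recursion yields converging upper bounds, and hence a stopping test free of sampling error.

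Remark 4.3 of [17] observes that these upper bounding methods perform the same update and differ essentially in the points at which they perform it. The experiments of [17] show that this choice matters. On the primal side, regularization [1] and gap-driven sampling [6] are likewise rules for choosing trial points. Is there a rule that terminates quickly whenever some choice of points would?

Existing complexity results do not answer this question. The bounds of Lan [15], Zhang and Sun [23], and Leclère [16] are exponential in $d$, and [23] shows that this dependence occurs for the algorithm studied there. The dimension-free bounds of [3, 4] are at least exponential in $T$. These are worst-case statements. They leave room for a method that is fast on every instance for which few cuts and points suffice. The hardness of computing optimal values [13] leaves the same room.

In proof complexity, the corresponding property of a proof system is called automatability. Atserias and Müller [2] proved that automating resolution is NP-hard, and similar theorems hold for cutting-plane proofs [10] and branch-and-bound trees [9] in integer programming. For partially observed Markov decision processes, Hsu, Lee, and Rong [14] showed that planning remains NP-hard when the beliefs reachable under an optimal policy have a small cover. We borrow the form of the question from these works. To our knowledge, no result of this kind is known for SDDP.

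### 1.3. Contents of the paper

Section 2 defines outer and inner certificates, which cover the output of primal and dual SDDP under any rule for the trial points. It states the main result, Theorem 2.5: it is NP-hard to tell whether exact certificates of size two exist or all certificates of size $2^{d^{1-\gamma}}$ give very poor bounds. Section 3 builds a control problem from a Boolean formula and turns a satisfying assignment into certificates of size two. Section 4 proves that small certificates fail when the formula is unsatisfiable. Section 5 treats the induced strategies. The appendices contain the remaining proofs.

### 1.4. Notation

- $[\![i,j]\!]=\{i,\dots,j\}$, $\Delta_q$ is the probability simplex of $\mathbb R^q$, and $\mathbf 1$ is the all-ones vector.
- Absolute values, positive parts $(\cdot)^+$, products, and inequalities of vectors are componentwise.
- Other bold symbols are random. A *fair sign* is uniform on $\{-1,1\}$.
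- Lipschitz constants refer to $\|\cdot\|_1$.

## 2. Bellman certificates

### 2.1. Outer and inner certificates

**Definition 2.1.** An *outer certificate of size $N$* is a sequence $\{\underline V_t\}_{t\in[\![0,T]\!]}$ with $\underline V_T=0$ such that, for $t<T$, the function $\underline V_t$ is a maximum of at most $N$ affine functions and

$$
\underline V_t\le\mathcal T_t(\underline V_{t+1})\quad\text{on }X. \tag{2.1}
$$

An *inner certificate of size $N$* is a sequence $\{\overline V_t\}_{t\in[\![0,T]\!]}$ with $\overline V_T=0$ such that, for $t<T$,

$$
\overline V_t(x)=\min_{\pi\in\Delta_N}\ \sum_{\kappa=1}^N\pi_\kappa v_t^\kappa+L_t\Big\|x-\sum_{\kappa=1}^N\pi_\kappa x_t^\kappa\Big\|_1. \tag{2.2}
$$

Here $L_t$ is any Lipschitz constant of $V_t$ on $X$, and the pairs $(x_t^\kappa,v_t^\kappa)\in X\times\mathbb R$, which may be repeated, satisfy

$$
v_t^\kappa\ge\mathcal T_t(\overline V_{t+1})(x_t^\kappa). \tag{2.3}
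$$

The *bound* of a certificate is $\underline V_0(x_0)$ or $\overline V_0(x_0)$, respectively.

**Lemma 2.2.** *Certificates satisfy $\underline V_t\le V_t\le\overline V_t$ on $X$. Moreover, if $G$ is convex and $L_t$-Lipschitz on $X$, and $G\le\mathcal T_t(\overline V_{t+1})$ on $X$, then $G\le\overline V_t$ on $X$.*

*Proof.* For $x\in X$ and $\pi\in\Delta_N$, we have

$$
G(x)\le\sum_\kappa\pi_\kappa G(x_t^\kappa)+L_t\Big\|x-\sum_\kappa\pi_\kappa x_t^\kappa\Big\|_1 .
$$

Since $G(x_t^\kappa)\le v_t^\kappa$, the second claim follows. The first follows by backward induction, using monotonicity of $\mathcal T_t$ and the choice $G=V_t$. ∎

The next proposition is proved in Appendix A.

**Proposition 2.3.**

1. *Conditions (2.1) and (2.3) can be checked in time polynomial in the encoding lengths of the instance and the certificate.*
2. *The best bound of an outer certificate of size one can be computed in polynomial time. The same holds for inner certificates with given constants $L_t$.*
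3. *If each noise has at most two outcomes, there are outer and inner certificates of size $2^T$ with bound $V_0(x_0)$.*

### 2.2. The certificates computed by primal and dual SDDP

A cut of primal SDDP lies below $\mathcal T_t(\underline V_{t+1})$ when it is created. It stays below when more cuts are added at time $t+1$. The cuts generated during a run therefore form an outer certificate. When costs are nonnegative, the zero function may be included as an initial cut.

For dual SDDP, let $\underline F_t$ be the outer approximation of $V_t^\star$, and let $\overline V_t$ be the Lipschitz regularization of its conjugate. Proposition 4.2 of [17] shows that $\overline V_t$ has the form (2.2), with one pair $(x,v)$ for each dual cut $\langle x,\cdot\rangle-v$. By Theorem 2.11, Proposition 4.2, and Lemma C.1 of [17], each such cut satisfies

$$
\langle x,\cdot\rangle-v\le\big[\mathcal T_t(\overline V_{t+1})\big]^\star,
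$$

where $\mathcal T_t(\overline V_{t+1})$ is extended by $+\infty$ outside $X$. Taking conjugates gives $x\in X$ and (2.3). Thus dual SDDP produces inner certificates. The interpolation schemes of [6, 20] enforce (2.3) directly.

*Remark 2.4.* Definition 2.1 does not restrict how trial points are chosen, so it covers regularized forward passes and any exchange of points between primal and dual runs. Cuts need not be tight. With two outcomes per stage, a multicut approximation with $N$ cuts per outcome gives an outer certificate of size $N^2$. If a method deletes cuts, the certificate consists of all the cuts it has generated.

### 2.3. Main result

**Theorem 2.5.** *Fix $\gamma\in(0,1)$. There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an instance of (1.1), of state dimension $d$, and an integer $\rho\ge d^{\gamma/36}$, with the following properties.*

*The costs are nonnegative, each noise is constant or a fair sign, $T\le3d$, and $X\subset[-2,2]^d$. The Lipschitz constants supplied with the instance are at most $d^\gamma$, and $V_0(x_0)=1$. Furthermore:*

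1. *If $\varphi$ is satisfiable, there are outer and inner certificates of size two with*
$$\underline V_0(x_0)=\overline V_0(x_0)=1.$$
2. *If $\varphi$ is unsatisfiable, all outer and inner certificates of size at most $2^{d^{1-\gamma}}$ satisfy*
$$\underline V_0(x_0)\le1/\rho,\qquad\overline V_0(x_0)\ge\rho .$$

By Proposition 2.3, size two cannot be replaced by size one unless P = NP, and $d^{1-\gamma}$ cannot be replaced by $3d$.

In algorithmic statements, certificates are written out explicitly with rational coefficients, and inner certificates use the Lipschitz constants of the instance.

**Corollary 2.6.** *Fix $C\ge1$. Consider the instances with nonnegative costs and value $1$ that have outer and inner certificates of size two with bound $1$. Suppose that, on each of them, an algorithm returns an outer certificate with bound at least $1/C$ or an inner certificate with bound at most $C$.*

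1. *If the algorithm runs in polynomial time, then* P = NP. *If it is randomized, runs in polynomial time, and succeeds with probability at least $1/2$, then* RP = NP.
2. *Under the exponential time hypothesis, there is an absolute constant $c>0$ such that no deterministic algorithm of this kind runs in time $2^{O(S^c)}$, where $S$ is the encoding length of the instance.*

Both statements are proved in subsection 4.3.

## 3. A control problem associated with a formula

Set $r=\lceil15/\gamma\rceil\ge16$. After adding unused variables, we may assume that $\varphi$ has $n$ variables and at most $n$ clauses, where $n\ge16r$ is a power of two. Choose a prime $p\in[n^r,2n^r]$ and put

$$
q=p^r,\qquad k=p^{r-2},\qquad J=(n-1)p,\qquad M=2p^2. \tag{3.1}
$$

Since $r$ is fixed, all these numbers are polynomial in $n$. Note that $J\le p^2$.

### 3.1. A polytope of probability vectors

For $\nu\in\Delta_q$, let

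$$
\tau(\nu)=\min_{H\subset[\![1,q]\!],\ |H|=k}\ \sum_{a\notin H}\nu_a
$$

be the mass outside the $k$ largest entries of $\nu$. The function $\tau$ is concave, with values in $[0,1]$.

**Proposition 3.1.** *One can compute in polynomial time integer data $\Gamma,\beta,\Pi$ such that $\{z\ge0\mid\Gamma z=\beta\}$ is a nonempty subset of the unit cube, and its image $\mathcal P$ under $\Pi$ is a subset of $(\Delta_q)^J$ with the following properties.*

1. *If $\varphi$ is satisfiable, $\mathcal P$ contains a point $\mu^*=(\mu_1^*,\dots,\mu_J^*)$ whose blocks are all vertices of $\Delta_q$.*
2. *If $\varphi$ is unsatisfiable, then $\sum_{j=1}^J\tau(\mu_j)\ge1/p$ for every $\mu\in\mathcal P$.*

The proof, in Appendix B, is self-contained but assembled from known ideas. It uses consistent local distributions in the manner of Sherali and Adams [22] and the list recovery argument for folded Reed–Solomon codes [11, 12]. It also uses the principle, found for instance in Marx [18], that local consistency is conclusive when partial solutions are few. Gaps between single labels and short lists were studied by Barto and Kozik [5], and list-size arguments for tables of polynomial values also appear in recent work on lattice problems [24].

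### 3.2. Dynamics and costs

The state is $x=(y,s)$, where $y=(y_1,\dots,y_J)$ has blocks $y_j\in[-2,2]^q$ and $s\in[0,1]$. Thus $d=Jq+1$. The initial state is $x_0=0$.

A *sweep* is a sequence of $J$ phases without cost. Phase $j$ has $q+1$ stages and changes only the block $y_j$.

- At the $a$th stage, for $a\in[\![1,q]\!]$, the coordinate $y_{j,a}$ is multiplied by a new fair sign.
- At the last stage, called the *restoring stage*, the controller replaces $y_j$ by any $u$ with $|y_j|\le u\le2\cdot\mathbf 1$.

A sweep thus scrambles the signs of one block at a time and then erases them. Define two convex functions:

$$
K_1(y,s)=\max\Big\{0,\ ps+M\Big(\max_{\mu\in\mathcal P}\langle\mu,y\rangle-Js\Big)\Big\},\qquad
K_2(y,s)=M\min_{\mu\in\mathcal P}\big\|(|y|-s\mu)^+\big\|_1 .
$$

The problem has five parts.

1. At the *first stage*, choose $s\in[0,1]$, pay $1-s$, and move to $(s\mathbf 1,s)$.
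2. Perform a sweep.
3. At the *junction*, pay $K_1$ of the current state. Choose $s'\in[0,1]$ and $y'\in(s'\Delta_q)^J$, pay $p(1-s')$, and move to $(y',s')$.
4. Perform a second sweep.
5. At the last stage, pay $K_2$ of the current state and move to $0$.

The first sweep will be the obstacle for cuts and the second for points. We have $T=2J(q+1)+3\le3d$. For $j\in[\![1,J+1]\!]$, put

$$
t_j=1+(j-1)(q+1),\qquad t_j'=t_{J+1}+t_j .
$$

Phase $j$ starts at time $t_j$ in the first sweep and at time $t_j'$ in the second. The junction starts at time $t_{J+1}$, and $t'_{J+1}=T-1$.

**Lemma 3.2.** *This problem is an instance of (1.1) with nonnegative costs, computable in polynomial time. Its value is $1$, and every $V_t$ is $MJ$-Lipschitz. For $t\in[\![t_1',T-1]\!]$, we have $V_t=K_2$, and no Lipschitz constant of $V_t$ is smaller than $MJ$.*

*Proof.* For $u,w\in[-2,2]$ and $\sigma=\pm1$, the equation $u=\sigma w$ is equivalent to

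$$
|u-w|\le2(1-\sigma),\qquad|u+w|\le2(1+\sigma).
$$

Hence the noise enters only through right-hand sides.

The charge $K_2$ is the minimum of $M\langle\mathbf 1,e\rangle$ subject to $e\ge\pm y-\Pi z$ and $\Gamma z=s\beta$, with the entries of $e$ in $[0,2]$ and those of $z$ in $[0,1]$.

For $K_1$, delete redundant rows of $\Gamma$ and use

$$
\max_{\mu\in\mathcal P}\langle\mu,y\rangle=\min\{\beta^\top\lambda\mid\Gamma^\top\lambda\ge\Pi^\top y\}.
$$

The minimum is attained at a basic solution. By Cramer's rule, these solutions lie, for all $y\in[-2,2]^{Jq}$, in a computable box of polynomial encoding length. One more bounded control represents the maximum with zero. All stage problems are therefore of the required form and feasible on $X$.

The function $K_2$ depends on $y$ only through $|y|$ and is nondecreasing in $|y|$. Thus $V_t=K_2$ for $t\in[\![t_1',T-1]\!]$. Choosing $s'=1$ and $y'\in\mathcal P$ at the junction gives $V_{t_{J+1}}=K_1$. As $K_1$ is nondecreasing in $y$,

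$$
V_t(y,s)=K_1\big((y_1,\dots,y_{j-1},|y_j|,\dots,|y_J|),s\big)\qquad\text{for }t_j\le t<t_{j+1}.
$$

In particular $V_1(s\mathbf 1,s)=ps$, and $V_0=\min_s(1-s+ps)=1$.

Both $K_1$ and $K_2$ are $M$-Lipschitz in $y$ and $MJ$-Lipschitz in $s$, so every $V_t$ is $MJ$-Lipschitz. Finally, $K_2(2\cdot\mathbf 1,s)=M(2Jq-Js)$ has slope $-MJ$ in $s$. ∎

At the end of the first sweep we always have $y\ge s\mathbf 1$, so that $K_1\ge ps$. Under any strategy and in every scenario, it follows that

$$
\text{total cost}\ \ge\ 1+(p-1)s+p(1-s'). \tag{3.2}
$$

### 3.3. Certificates of size two

**Proposition 3.3.** *If $\varphi$ is satisfiable, there are outer and inner certificates of size two with bound $1$.*

*Proof.* Let $\mu^*$ be given by Proposition 3.1, and let $a_j$ be the position of the nonzero entry of $\mu_j^*$.

*Outer certificate.* Put

$$
\ell(y,s)=ps+M\Big(\sum_{j=1}^J y_{j,a_j}-Js\Big),
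$$

and let $\ell_j$ be obtained from $\ell$ by replacing $y_{j,a_j}$ with $-y_{j,a_j}$. Define

$$
\underline V_0=1,\qquad\underline V_t=\max\{\ell,\ell_j\}\ \ \text{for }t_j\le t<t_{j+1},\qquad\underline V_{t_{J+1}}=\ell,
$$

and $\underline V_t=0$ at later times.

Condition (2.1) holds after the junction because costs are nonnegative, and at the junction because $\ell\le K_1$. During phase $j$, sign changes leave $\max\{\ell,\ell_j\}$ unchanged. At the restoring stage, the next function is at least $\ell$, and $u_{a_j}\ge|y_{j,a_j}|$, which gives (2.1). At the first stage, $1-s+\ell(s\mathbf 1,s)=1-s+ps\ge1$.

*Inner certificate.* At time $0$, take the point $0$ with value $1$. At times $1,\dots,t_{J+1}$, take the point $0$ with value $0$. For $t_j'\le t<t'_{j+1}$, take $(\mu^*,1)$ and the point obtained from it by negating block $j$, both with value $0$. At time $T-1$, take $(\mu^*,1)$ with value $0$.

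The choice $s=0$ leads from time $0$ to time $1$ at cost $1$. From each listed point at a time in $[\![1,T-2]\!]$, and for each outcome of the noise, a listed point of the next time can be reached at no cost. Finally, $K_2(\mu^*,1)=0$. This proves (2.3). ∎

*Remark 3.4.* The cuts $\ell$ and $\ell_j$ are ordinary SDDP cuts. During phase $j$, the function $\mathcal T_t(\underline V_{t+1})$ equals $\ell$ near $(\mu^*,1/2)$, and equals $\ell_j$ near the same point with block $j$ negated. At the junction it equals $\ell$ near $(\mu^*,1/2)$. Starting from the zero cut, one backward pass with these two trial points per stage therefore gives the exact value, with no ambiguity in the subgradients that define $\ell$ and $\ell_j$.

## 4. Primal and dual bounds for an unsatisfiable formula

In subsections 4.1 and 4.2, $\varphi$ is unsatisfiable and certificates have size $N\ge2$. We set

$$
\varepsilon=\sqrt{2\ln N/k},\qquad\delta=MJ\varepsilon .
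$$

Let $\boldsymbol\sigma$ be a vector of $q$ independent fair signs. The maximal inequality for sub-Gaussian variables [7, section 2.5] gives

$$
\mathbb E\max_{\kappa\le N}\langle\lambda^\kappa,\boldsymbol\sigma\rangle\le\varepsilon\qquad\text{whenever }\|\lambda^\kappa\|_2^2\le1/k\text{ for all }\kappa. \tag{4.1}
$$

Both proofs rest on the same idea. A small certificate may keep track of the signs on the $k$ heaviest coordinates of $\mu_j$, but (4.1) prevents it from following the others. It therefore loses about $M\tau(\mu_j)$ in phase $j$. By Proposition 3.1, no $\mu\in\mathcal P$ avoids this loss in every phase.

### 4.1. Outer certificates

**Lemma 4.1.** *Let $f$ be a maximum of at most $N$ affine functions on $\mathbb R^q$. Suppose that $f\le2$ on $[-2,2]^q$, and that $f(u)\le0$ for every $u\in[-1,1]^q$ with at most $k$ nonzero entries. Then $\mathbb Ef(\boldsymbol\sigma)\le\varepsilon$.*

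*Proof.* By (4.1), it suffices to bound each piece $c+\langle\lambda,\cdot\rangle$ on $\{-1,1\}^q$ by a linear form $\langle\lambda',\cdot\rangle$ with $\|\lambda'\|_2^2\le1/k$.

The first hypothesis gives $c+2\|\lambda\|_1\le2$. If $\|\lambda\|_1\ge2$, then $c+\|\lambda\|_1\le0$, and we take $\lambda'=0$.

Otherwise, write $\lambda=\lambda''+\lambda'$, where $\lambda''$ retains $k$ entries of largest absolute value. The second hypothesis gives $c+\|\lambda''\|_1\le0$, so the piece is at most $\langle\lambda',\cdot\rangle$ on $\{-1,1\}^q$. Moreover,

$$
\|\lambda'\|_2^2\le\|\lambda'\|_\infty\|\lambda'\|_1\le\frac{\|\lambda''\|_1\|\lambda'\|_1}{k}\le\frac{\|\lambda\|_1^2}{4k}\le\frac1k .\qquad∎
$$

**Proposition 4.2.** *Every outer certificate of size $N$ satisfies $\underline V_0(x_0)\le\underline V_1(\mathbf 1,1)\le\delta$.*

*Proof.* For $j\in[\![1,J+1]\!]$, define

$$
\Phi_j(y)=\max\Big\{0,\ p+M\max_{\mu\in\mathcal P}\Big[\sum_{i<j}\big(\langle\mu_i,|y_i|\rangle-1\big)-\sum_{i\ge j}\tau(\mu_i)\Big]\Big\}.
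$$

This function depends only on $y_1,\dots,y_{j-1}$. We prove by backward induction on $j$ that

$$
\underline V_{t_j}(y,1)\le\Phi_j(y)+(J+1-j)M\varepsilon\qquad\text{if }(y,1)\in X\text{ and }y_i=\mathbf 1\text{ for all }i\ge j. \tag{4.2}
$$

For $j=J+1$, this follows from $\underline V_{t_{J+1}}\le V_{t_{J+1}}=K_1$.

Assume (4.2) for $j+1$, and fix $y$ with $y_i=\mathbf 1$ for $i\ge j$. For $u\in[-2,2]^q$, let $y(u)$ be $y$ with block $j$ replaced by $u$. Let $t=t_{j+1}-1$. The control $|u|$ is feasible at the restoring stage, so

$$
\underline V_t(y(u),1)\le\underline V_{t_{j+1}}(y(|u|),1)\le\Phi_{j+1}(y(u))+(J-j)M\varepsilon .
$$

Consider

$$
f(u)=\frac1M\Big(\underline V_t(y(u),1)-\Phi_j(y)\Big)-(J-j)\varepsilon ,
$$

which is a maximum of at most $N$ affine functions.

If $u\in[-1,1]^q$ has at most $k$ nonzero entries, then $\langle\mu_j,|u|\rangle-1\le-\tau(\mu_j)$ for every $\mu\in\mathcal P$. Hence $\Phi_{j+1}(y(u))\le\Phi_j(y)$ and $f(u)\le0$.

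For any $u\in[-2,2]^q$, we have $\langle\mu_j,|u|\rangle-1\le1\le2-\tau(\mu_j)$. Hence $\Phi_{j+1}(y(u))\le\Phi_j(y)+2M$ and $f(u)\le2$.

Lemma 4.1 now gives $\mathbb Ef(\boldsymbol\sigma)\le\varepsilon$. Applying (2.1) to the $q$ sign changes of the phase gives

$$
\underline V_{t_j}(y,1)\le\mathbb E\,\underline V_t(y(\boldsymbol\sigma),1),
$$

and (4.2) follows for $j$.

By Proposition 3.1, $\Phi_1\le\max\{0,p-M/p\}=0$. Thus $\underline V_1(\mathbf 1,1)\le\delta$. The choice $s=1$ is free at the first stage, so $\underline V_0(x_0)\le\underline V_1(\mathbf 1,1)$. ∎

### 4.2. Inner certificates

An inner certificate can represent a state as a mixture of points, each matched with a different element of $\mathcal P$. To account for this, we convexify the losses.

Let $\psi_j$ be the largest convex function on $\mathcal P$ below $\mu\mapsto\sum_{i\ge j}\tau(\mu_i)$. The latter function is concave, so $\psi_j$ is determined by its values at the vertices of $\mathcal P$ and is polyhedral. We have

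$$
0\le\psi_j\le J+1-j,\qquad\psi_1\ge1/p,\qquad\psi_j(\mu)\le\psi_{j+1}(\mu)+\tau(\mu_j). \tag{4.3}
$$

The last inequality holds because $\psi_j(\mu)-\tau(\mu_j)$ is convex and lies below $\sum_{i>j}\tau(\mu_i)$.

For $j\in[\![1,J+1]\!]$, define

$$
G_j(y,s,\mu)=\sum_{i<j}\big\|(|y_i|-s\mu_i)^+\big\|_1+\sum_{i\ge j}\big(\|y_i\|_1-s\big)+s\,\psi_j(\mu),
$$

$$
\Psi_j(y,s)=\min_{\mu\in\mathcal P}G_j(y,s,\mu).
$$

These functions depend on $y$ only through $|y|$ and are nondecreasing in $|y|$. By the first part of (4.3),

$$
|G_j(y,s,\mu)-G_j(\tilde y,\tilde s,\mu)|\le\|y-\tilde y\|_1+J|s-\tilde s|. \tag{4.4}
$$

**Lemma 4.3.** *Every inner certificate of size $N$ satisfies, for all $j\in[\![1,J+1]\!]$,*

$$
\overline V_{t_j'}\ge M\Psi_j-(J+1-j)M\varepsilon\quad\text{on }X. \tag{4.5}
$$

*Proof.* For $j=J+1$, we have $M\Psi_{J+1}=K_2=V_{T-1}\le\overline V_{T-1}$. Assume (4.5) for $j+1$, and let $t=t'_{j+1}-1$.

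*Step 1: reduction to the points at time $t$.* Let $(y^\kappa,s^\kappa)$ and $v^\kappa$ be the points and values defining $\overline V_t$. Let $\mu^\kappa$ attain the minimum in $\Psi_{j+1}(y^\kappa,s^\kappa)$. The restoring stage cannot decrease $\Psi_{j+1}$, so (2.3) gives

$$
v^\kappa\ge MG_{j+1}(y^\kappa,s^\kappa,\mu^\kappa)-(J-j)M\varepsilon. \tag{4.6}
$$

Let $W$ be given by (2.2) with these points and values, and with $MJ$ in place of $L_t$. By Lemma 3.2, all the constants used in the second sweep are at least $MJ$. In particular $W\le\overline V_t$.

Write $y^\sigma$ for $y$ with block $j$ replaced by $\sigma y_j$. The function $W$ and its averages over sign changes are convex and $MJ$-Lipschitz. Applying Lemma 2.2 at each of the $q$ sign changes, from the last to the first, yields

$$
\overline V_{t_j'}(y,s)\ge\mathbb E\,W(y^{\boldsymbol\sigma},s)\qquad\forall(y,s)\in X. \tag{4.7}
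$$

*Step 2: a random point.* Fix $(y,s)\in X$. For each $\sigma$, choose optimal weights $\pi(\sigma)$ in $W(y^\sigma,s)$. Let $\boldsymbol\kappa$ be a random index with conditional law $\pi(\boldsymbol\sigma)$ given $\boldsymbol\sigma$, and write

$$
(\boldsymbol y,\boldsymbol s,\boldsymbol\mu)=(y^{\boldsymbol\kappa},s^{\boldsymbol\kappa},\mu^{\boldsymbol\kappa}),\qquad\bar y=\mathbb E\boldsymbol y,\qquad\bar s=\mathbb E\boldsymbol s .
$$

As $\mathcal P$ is convex, there is $\bar\mu\in\mathcal P$ with $\bar s\bar\mu=\mathbb E[\boldsymbol s\boldsymbol\mu]$. From (4.6), (4.7), $J\ge1$, and Jensen's inequality,

$$
\begin{aligned}
\frac{\overline V_{t_j'}(y,s)}M+(J-j)\varepsilon\ \ge\ &\mathbb E\,G_{j+1}(\boldsymbol y,\boldsymbol s,\boldsymbol\mu)+\mathbb E\big\|\boldsymbol\sigma y_j-\mathbb E[\boldsymbol y_j\mid\boldsymbol\sigma]\big\|_1\\
&+\sum_{i\ne j}\|y_i-\bar y_i\|_1+J|s-\bar s|.
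\end{aligned} \tag{4.8}
$$

*Step 3: the scrambled block.* For each $\kappa$, let $H^\kappa$ index $k$ largest entries of $\mu_j^\kappa$. Clip $y_j^\kappa$ to the box $[-s^\kappa\mu_j^\kappa,s^\kappa\mu_j^\kappa]$, set its entries in $H^\kappa$ to zero, and call the result $\lambda^\kappa$. Then $\|\lambda^\kappa\|_\infty\le1/k$ and $\|\lambda^\kappa\|_1\le1$, so $\|\lambda^\kappa\|_2^2\le1/k$. For every $\zeta\in\{-1,1\}^q$,

$$
\langle\zeta,y_j^\kappa\rangle\le\big\|(|y_j^\kappa|-s^\kappa\mu_j^\kappa)^+\big\|_1+s^\kappa\big(1-\tau(\mu_j^\kappa)\big)+\langle\zeta,\lambda^\kappa\rangle .
$$

Take $\boldsymbol\zeta=\boldsymbol\sigma\operatorname{sign}(y_j)$, with $\operatorname{sign}(0)=1$. This is again a vector of independent fair signs, and

$$
\mathbb E\big\|\boldsymbol\sigma y_j-\mathbb E[\boldsymbol y_j\mid\boldsymbol\sigma]\big\|_1\ge\|y_j\|_1-\mathbb E\langle\boldsymbol\zeta,\boldsymbol y_j\rangle .
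$$

By (4.1), $\mathbb E\langle\boldsymbol\zeta,\lambda^{\boldsymbol\kappa}\rangle\le\varepsilon$. Therefore

$$
\mathbb E\big\|\boldsymbol\sigma y_j-\mathbb E[\boldsymbol y_j\mid\boldsymbol\sigma]\big\|_1+\mathbb E\big\|(|\boldsymbol y_j|-\boldsymbol s\boldsymbol\mu_j)^+\big\|_1\ \ge\ \|y_j\|_1-\bar s+\mathbb E[\boldsymbol s\,\tau(\boldsymbol\mu_j)]-\varepsilon. \tag{4.9}
$$

*Step 4: averaging.* The second term on the left of (4.9) is the contribution of block $j$ to $\mathbb E\,G_{j+1}$. For $i<j$, Jensen's inequality bounds the contribution of block $i$ from below by $\|(|\bar y_i|-\bar s\bar\mu_i)^+\|_1$. For $i>j$, it gives the lower bound $\|\bar y_i\|_1-\bar s$. By (4.3) and the convexity of $\psi_j$,

$$
\mathbb E\big[\boldsymbol s\,\psi_{j+1}(\boldsymbol\mu)+\boldsymbol s\,\tau(\boldsymbol\mu_j)\big]\ge\mathbb E[\boldsymbol s\,\psi_j(\boldsymbol\mu)]\ge\bar s\,\psi_j(\bar\mu).
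$$

Let $\hat y$ be $\bar y$ with block $j$ replaced by $y_j$. The right-hand side of (4.8) is then at least

$$
G_j(\hat y,\bar s,\bar\mu)+\|y-\hat y\|_1+J|s-\bar s|-\varepsilon .
$$

By (4.4), this is at least $G_j(y,s,\bar\mu)-\varepsilon\ge\Psi_j(y,s)-\varepsilon$, which proves (4.5) for $j$. ∎

**Proposition 4.4.** *Every inner certificate of size $N$ satisfies*

$$
\overline V_{t_1'}(y',s')\ge2ps'-\delta\qquad\forall s'\in[0,1],\ \ \forall y'\in(s'\Delta_q)^J, \tag{4.10}
$$

*and $\overline V_0(x_0)\ge1+p-\delta$.*

*Proof.* For such $(y',s')$, we have $\Psi_1(y',s')=s'\min_{\mathcal P}\psi_1\ge s'/p$. Lemma 4.3 and $M=2p^2$ give (4.10). At the junction, it follows that

$$
\mathcal T_{t_{J+1}}(\overline V_{t_1'})\ge K_1+\min_{s'\in[0,1]}\{p(1-s')+2ps'\}-\delta=V_{t_{J+1}}+p-\delta .
$$

Apply Lemma 2.2 with $G=V_t+p-\delta$, successively for $t=t_{J+1},\dots,0$. ∎

### 4.3. Proof of the main result

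*Proof of Theorem 2.5.* Take the instance of section 3, with Lipschitz constants $MJ$, and let $\rho=p-1$. We have $p^r\le d\le p^{r+2}$. Hence

$$
MJ\le2p^4\le d^{5/r}\le d^\gamma,\qquad\rho\ge p^{1/2}\ge d^{1/(2r+4)}\ge d^{\gamma/36}.
$$

The other general properties follow from Lemma 3.2, and item 1 is Proposition 3.3.

For item 2, let $N\le2^{d^{1-\gamma}}$. A certificate of size one also has size two, so we may assume $N\ge2$. Since $(r+2)\gamma\ge15$, we have $\ln N\le p^{r-13}$. Consequently,

$$
\delta\le2p^4\sqrt{2p^{-11}}\le1/p. \tag{4.11}
$$

Propositions 4.2 and 4.4 give $\underline V_0(x_0)\le1/p\le1/\rho$ and $\overline V_0(x_0)\ge p\ge\rho$. ∎

*Proof of Corollary 2.6.* Use Theorem 2.5 with $\gamma=1/2$, padding $\varphi$ so that $\rho>C$. Run the algorithm on the resulting instance for its allotted time. Accept $\varphi$ if the output is a certificate with the required bound, which can be checked by Proposition 2.3.

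A satisfiable formula is accepted whenever the algorithm succeeds. If the running time is polynomial, the output has size at most $2^{\sqrt d}$ for large $n$, so an unsatisfiable formula is never accepted. This proves item 1.

For item 2, choose $c$ so that $S^c\le n^{1/3}$ for the instances constructed, when $n$ is large. The output then has length $2^{O(n^{1/3})}\le2^{\sqrt d}$, and the same procedure decides satisfiability in time $2^{O(n^{1/3})}$. Under the exponential time hypothesis, formulas with $n$ variables and at most $n$ clauses admit no $2^{o(n)}$-time algorithm [8, Theorem 14.4]. ∎

*Remark 4.5.* Replacing the exact upper bound by a statistical one does not remove the obstacle. The test of Shapiro [21] compares the lower bound with an upper confidence limit on the simulated cost. By (3.2), every simulated cost is at least $1$. Passing this test with tolerance $1/2$ therefore requires an outer certificate with bound at least $1/2$, to which Corollary 2.6 applies.

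## 5. Outer and inner approximation strategies

A certificate *induces* the strategies that solve each stage problem with the approximation in place of $V_{t+1}$, with ties broken in any way. One might hope to obtain good strategies even when the bounds are poor.

On the instances of section 3, call an outer certificate *initialized* if $\underline V_1\ge0$, and an inner certificate *initialized* if $\overline V_{t_1'}(0)=0$. The first condition holds when SDDP starts from the zero cut. The second holds once a backward pass has been made with the origin as trial point at every stage.

If $\varphi$ is satisfiable, add the zero cut, or the origin with value $0$ from time $t_1'$ on, to the certificates of Proposition 3.3. This gives initialized certificates of size three. Each induces an optimal strategy: take $s=0$, move to $(\mu^*,1)$ at the junction, and always restore with $u=|y_j|$.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and consider the instances of section 3, whose optimal value is $1$.*

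1. *If $\varphi$ is unsatisfiable, every strategy induced by an initialized certificate of size at most $2^{d^{1-\gamma}}$ has expected cost at least $\rho$.*
2. *Unless* P = NP, *no polynomial-time algorithm returns, on the instance of every satisfiable $\varphi$, an initialized certificate that induces some strategy of expected cost less than $\rho$.*

*Proof.* For item 1, recall from (4.11) that $\delta\le1/p$. If $s$ is a first decision induced by an initialized outer certificate, then Proposition 4.2 gives

$$
1-s\le1-s+\underline V_1(s\mathbf 1,s)\le\underline V_1(\mathbf 1,1)\le1/p .
$$

Let $(y',s')$ be a junction decision induced by an initialized inner certificate. Comparing it with the origin and using (4.10), we get $p(1-s')+2ps'-\delta\le p$. The induced decisions thus satisfy, respectively,

$$
s\ge1-1/p\qquad\text{and}\qquad s'\le1/p^2. \tag{5.1}
$$

By (3.2), either inequality forces a total cost of at least $p-1=\rho$.

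For item 2, run the algorithm and check that its output is an initialized certificate. The set of minimizing new states, at the first stage or at the junction, does not depend on the current state. Linear programming therefore decides whether some minimizer violates the relevant inequality in (5.1). Accept $\varphi$ if one does.

If some induced strategy costs less than $\rho$, such a minimizer exists by (3.2). If $\varphi$ is unsatisfiable and $n$ is large, none exists, by the proof of item 1. This decides satisfiability in polynomial time. ∎

## 6. Conclusion

The curse of dimensionality in SDDP is usually explained by the number of cuts needed to describe the value functions. We have exhibited a second obstacle, which remains when two cuts and two points per stage prove optimality: finding useful cuts or points is NP-hard. Unless P = NP, no sampling rule, regularization of the forward pass, or coupling of primal and dual passes removes it on all instances. It appears with coin-flip noise, small Lipschitz constants, and any constant relative tolerance.

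The result has two limits. The state dimension grows with the input, and the instances are designed for the reduction, so nothing is claimed about a fixed dimension or about hydrothermal models in particular. Also, the value of these instances is known, and the difficulty lies in proving it with cuts and points. For any $\mu\in\mathcal P$, the separable expression $\langle\mu,|y|\rangle$ passes through a sweep without loss, although it may have exponentially many affine pieces. Whether a similar theorem holds for separable or lifted representations is open.

## Appendix A. Certificate related proofs

*Proof of Proposition 2.3.* Let $\mathcal Z_t$ be the polytope of tuples $(x,(u_\xi,x'_\xi)_\xi)$ in which $x\in X$ and $(u_\xi,x'_\xi)$ is feasible at $(x,\xi)$ for each outcome $\xi$ of $\boldsymbol\xi=\boldsymbol\xi_{t+1}$. An affine function $\ell$ lies below $\mathcal T_t(R)$ on $X$ if and only if

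$$
\min_{\mathcal Z_t}\ \mathbb E\big[c_t(x,u_{\boldsymbol\xi})+R(x'_{\boldsymbol\xi})\big]-\ell(x)\ \ge0. \tag{A.1}
$$

1. For $R=\underline V_{t+1}$, the left-hand side of (A.1) is a linear program. By (2.2), so is the right-hand side of (2.3).

2. If $R$ is affine, dualizing (A.1) gives constraints that are jointly linear in the multipliers and in the coefficients of $\ell$ and $R$. Maximizing $\underline V_0(x_0)$ under these constraints for all $t$ is a linear program. For an inner certificate of size one, $\overline V_t=v_t+L_t\|\cdot-x_t^1\|_1$. After the stage decisions are introduced as variables, (2.3) is a polyhedral constraint in all the unknowns, and minimizing $\overline V_0(x_0)$ is again a linear program.

3. For the inner certificate, take the at most $2^t$ states reached at time $t$ by an optimal strategy, with their values $V_t$. For the outer certificate, start from an affine minorant of $V_0$ that is tight at $x_0$. Given an affine $\ell\le V_t$, write $R=V_{t+1}$ in (A.1) as a maximum over the convex hull of its affine pieces. The minimax theorem gives one affine minorant $\ell^\xi$ of $V_{t+1}$ per outcome such that $\ell\le\mathcal T_t(\max_\xi\ell^\xi)$. Repeating this forward in time gives at most $2^t$ cuts at time $t$. ∎

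## Appendix B. Polytope related proofs

We keep the parameters (3.1). Let $\omega$ generate the multiplicative group of $\mathbb F_p$. Both $p$ and $\omega$ can be found by exhaustive search in time polynomial in $n$. The *window* of a polynomial $f$ at $\alpha\in\mathbb F_p$ is

$$
f[\alpha]=\big(f(\alpha),f(\omega\alpha),\dots,f(\omega^{r-1}\alpha)\big)\in\mathbb F_p^r .
$$

Part 1 of the next lemma is the argument of [11, 12] with our parameters.

**Lemma B.1.** *For each $\alpha\in\mathbb F_p$, let $H_\alpha\subset\mathbb F_p^r$ have $k$ elements. Let $\mathcal S$ be the set of polynomials over $\mathbb F_p$ of degree less than $n$ such that $f[\alpha]\in H_\alpha$ for at least $p/2$ values of $\alpha$. Then:*

1. *$|\mathcal S|\le q$.*
2. *There is a set of at most $4r$ points of $\mathbb F_p$ on which no two distinct elements of $\mathcal S$ coincide.*

*Proof.* Put $m=\lceil p/4\rceil$ and $b=\lfloor p/(4rn)\rfloor$. Since $n\ge16r$, we have $b\ge p/(8rn)\ge2p/n^2$. Since $p\ge n^r$, it follows that $b^r\ge2^rp^{r-2}\ge4k$. As $m>p/4$, we get $mb^r>pk$.

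Counting coefficients, there is a nonzero polynomial $Q(A,Y_0,\dots,Y_{r-1})$ over $\mathbb F_p$, of degree less than $m$ in $A$ and less than $b$ in each $Y_i$, that vanishes on $\{\alpha\}\times H_\alpha$ for all $\alpha$. For $f\in\mathcal S$, the polynomial

$$
Q\big(A,f(A),f(\omega A),\dots,f(\omega^{r-1}A)\big)
$$

has degree at most $m-1+r(b-1)(n-1)<p/2$ and has at least $p/2$ roots. It is therefore zero.

Let $\theta$ satisfy $\theta^{p-1}=\omega$ in an algebraic closure of $\mathbb F_p$. Then $\theta^{p^i}=\omega^i\theta$, so $\theta$ has $p-1$ conjugates and has degree $p-1$ over $\mathbb F_p$. Also $f(\omega^i\theta)=f(\theta)^{p^i}$. Thus $f(\theta)$ is a root of

$$
Q\big(\theta,Y,Y^p,\dots,Y^{p^{r-1}}\big).
$$

This polynomial in $Y$ has degree less than $p^r=q$. It is nonzero: since $b<p$, distinct monomials in the $Y_i$ give distinct powers of $Y$, and since $m\le p-1$, no nonzero coefficient vanishes at $\theta$. The map $f\mapsto f(\theta)$ is injective on $\mathcal S$ because $n\le p-1$. This proves part 1.

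Two distinct polynomials of degree less than $n$ agree at a uniform point with probability less than $n/p\le p^{-1/2}$. They agree at $4r$ independent uniform points with probability less than $q^{-2}$. A union bound over the pairs in $\mathcal S$ proves part 2. ∎

*Proof of Proposition 3.1.* Write $n=2^h$, and index the variables of $\varphi$ by $[\![0,n-1]\!]$. Repeated halving of this interval gives $2n-1$ dyadic intervals, of which $n-1$ are not singletons. For a vector $w$ of bits defined at least on a dyadic interval $I$, put

$$
f_{I,w}(\alpha)=\sum_{i\in I}w_i\alpha^i\in\mathbb F_p ,
$$

with the convention $0^0=1$.

*Construction.* Introduce a symbol $Z_{I,\alpha}$ with values in $\mathbb F_p$ for each dyadic interval $I$ and each $\alpha\in\mathbb F_p$. Consider the following relations:

- (R1) $Z_{\{i\},1}\in\{0,1\}$, and $Z_{\{i\},\alpha}=\alpha^iZ_{\{i\},1}$;
- (R2) $Z_{I,\alpha}=Z_{I',\alpha}+Z_{I'',\alpha}$, where $I'$ and $I''$ are the halves of $I$;
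- (R3) for each clause of $\varphi$, the bits $Z_{\{i\},1}$ of its variables satisfy it.

The vector $z$ lists a joint probability law for every set of at most $13r$ symbols. The system $\Gamma z=\beta$ requires that these laws have total mass one and agree on common marginals. It also requires each law to give probability zero to violations of the relations among its own symbols. The system has polynomial size because $r$ is fixed.

An event involving at most $13r$ symbols then has a well-defined probability. A union bound is valid whenever the events concerned involve at most $13r$ symbols in total.

The $J=(n-1)p$ blocks are indexed by the pairs $(I,\alpha)$ with $|I|\ge2$. The block $\mu_{I,\alpha}\in\Delta_q$ is the law of

$$
Z_I[\alpha]=\big(Z_{I,\alpha},Z_{I,\omega\alpha},\dots,Z_{I,\omega^{r-1}\alpha}\big).
$$

This defines $\Pi$.

If $w$ satisfies $\varphi$, the deterministic assignment $Z_{I,\alpha}=f_{I,w}(\alpha)$ is feasible and makes every block a vertex of $\Delta_q$. This proves item 1.

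If the system has no nonnegative solution, which can be tested in polynomial time, then $\varphi$ is unsatisfiable. In that case we replace it by the system $qz=\mathbf 1$ in $\mathbb R^{Jq}$, with $\Pi$ the identity. All blocks are then uniform, with $\tau=1-p^{-2}$, and item 2 holds.

It remains to show that $\varphi$ is satisfiable if the original system has a nonnegative solution with $\tau(\mu_{I,\alpha})\le1/p$ for all blocks. Fix such a solution.

*Decoders.* A *decoder for $I$ with error $e$* is a $\{0,1\}^I$-valued function $\boldsymbol w_I$ of at most $4r$ symbols such that

$$
\mathbb P\big[Z_{I_0,\alpha}\ne f_{I_0,\boldsymbol w_I}(\alpha)\big]\le e\qquad\text{for all dyadic }I_0\subset I\text{ and all }\alpha\in\mathbb F_p .
$$

By (R1), $Z_{\{i\},1}$ is a decoder for $\{i\}$ with error $0$. We claim that if both halves of $I$ have decoders with error $e$, then $I$ has a decoder with error $2/p+13re$.

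Let $\boldsymbol w$ be the concatenation of the two decoders. It is a function of at most $8r$ symbols. For all dyadic $I_0\subset I$ and all $\alpha$,

$$
\mathbb P\big[Z_{I_0,\alpha}\ne f_{I_0,\boldsymbol w}(\alpha)\big]\le2e. \tag{B.1}
$$

For $I_0\ne I$ this follows from the hypothesis. For $I_0=I$ it follows from (R2) and a union bound involving at most $8r+3$ symbols.

Let $H_\alpha$ consist of $k$ most likely values of $Z_I[\alpha]$, and let $\mathcal S$ be the corresponding set in Lemma B.1. By (B.1) and a union bound involving at most $9r$ symbols,

$$
\mathbb P\big[f_{I,\boldsymbol w}[\alpha]\notin H_\alpha\big]\le1/p+2re\qquad\forall\alpha\in\mathbb F_p .
$$

These $p$ events depend only on $\boldsymbol w$, so they are defined on a common probability space. If $f_{I,\boldsymbol w}\notin\mathcal S$, more than half of them occur. Markov's inequality gives

$$
\mathbb P[f_{I,\boldsymbol w}\notin\mathcal S]\le2/p+4re. \tag{B.2}
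$$

Let $\mathcal A\subset\mathbb F_p$ be the separating set from part 2 of Lemma B.1. Define $\boldsymbol w_I$ as the unique $w\in\{0,1\}^I$ such that $f_{I,w}\in\mathcal S$ and $f_{I,w}(\alpha)=Z_{I,\alpha}$ for all $\alpha\in\mathcal A$. If there is no such $w$, put $\boldsymbol w_I=0$. This is a function of at most $4r$ symbols.

We have $\boldsymbol w_I=\boldsymbol w$ unless $f_{I,\boldsymbol w}\notin\mathcal S$ or $Z_{I,\alpha}\ne f_{I,\boldsymbol w}(\alpha)$ for some $\alpha\in\mathcal A$. By (B.1) and (B.2),

$$
\mathbb P[\boldsymbol w_I\ne\boldsymbol w]\le2/p+12re .
$$

One more use of (B.1), involving at most $12r+1$ symbols in all, shows that $\boldsymbol w_I$ has error at most $2/p+(12r+2)e\le2/p+13re$. This proves the claim.

*Conclusion.* After $h$ levels, the full interval has a decoder with error at most

$$
\frac2p\sum_{i<h}(13r)^i\le\frac{(13r)^h}p=\frac{n^{\log_2(13r)}}p\le\frac1{n^2}.
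$$

Here we used $p\ge n^r$ and $\log_2(13r)\le r-2$, which holds for $r\ge16$.

By (R3) and a union bound involving at most $4r+3$ symbols, the output of this decoder violates any given clause with probability at most $3/n^2$. These violation events depend only on the symbols read by the decoder. There are at most $n$ clauses, so the output violates some clause with probability at most $3/n<1$. Hence $\varphi$ is satisfiable. ∎

## References

[1] T. Asamov and W. B. Powell, *Regularized decomposition of high-dimensional multistage stochastic programs with Markov uncertainty*, SIAM J. Optim., 28 (2018).

[2] A. Atserias and M. Müller, *Automating resolution is NP-hard*, J. ACM, 67 (2020).

[3] P. Barros and V. Guigues, *Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations*, arXiv:2606.10161, 2026.

[4] P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro, *Dimension-free complexity guarantees for dual dynamic programming*, arXiv:2606.10203, 2026.

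[5] L. Barto and M. Kozik, *Combinatorial gap theorem and reductions between promise CSPs*, in Proc. SODA, 2022.

[6] R. Baucke, A. Downward, and G. Zakeri, *A deterministic algorithm for solving multistage stochastic programming problems*, Optimization Online, 2017.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

[9] M. Gläser and M. E. Pfetsch, *On computing small variable disjunction branch-and-bound trees*, Math. Program., 206 (2024).

[10] M. Göös, S. Koroth, I. Mertz, and T. Pitassi, *Automating cutting planes is NP-hard*, in Proc. STOC, 2020.

[11] V. Guruswami and A. Rudra, *Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy*, IEEE Trans. Inform. Theory, 54 (2008).

[12] V. Guruswami, C. Umans, and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM, 56 (2009).

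[13] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, *A comment on "Computational complexity of stochastic programming problems"*, Math. Program., 159 (2016).

[14] D. Hsu, W. S. Lee, and N. Rong, *What makes some POMDP problems easy to approximate?*, in Proc. NIPS, 2007.

[15] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022).

[16] V. Leclère, *SDDP has polynomial iteration complexity in the horizon*, arXiv:2610.12713, 2026.

[17] V. Leclère, P. Carpentier, J.-P. Chancelier, A. Lenoir, and F. Pacaud, *Exact converging bounds for stochastic dual dynamic programming via Fenchel duality*, SIAM J. Optim., 30 (2020), pp. 1223–1250.

[18] D. Marx, *Tractable hypergraph properties for constraint satisfaction and conjunctive queries*, J. ACM, 60 (2013).

[19] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program., 52 (1991).

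[20] A. Philpott, V. de Matos, and E. Finardi, *On solving multistage stochastic programs with coherent risk measures*, Oper. Res., 61 (2013).

[21] A. Shapiro, *Analysis of stochastic dual dynamic programming method*, European J. Oper. Res., 209 (2011).

[22] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990).

[23] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022).

[24] *Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more*, arXiv:2612.12869, 2026.
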